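# The Central-Difference Probe of CMLR Avoids Curvature: An Exact Potential, Global Convergence and a Reversed Implicit Bias

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Central-difference Momentum Lookahead Regularization (CMLR) updates its perturbation direction by averaging the normalized gradients at two opposite probe points. This direction is meant to stand in for the gradient. We determine what it actually converges to. On every quadratic loss, convex or not, the recursion has an explicit potential with a unique maximizer. Apart from one singular case, the probe converges to this maximizer when the momentum is large enough. It never meets more curvature than the gradient direction does. Within one perturbation radius of a minimizer, its limit is exactly the Newton direction, and we prove a dimension-free linear rate. Near a saddle, its limit has almost zero curvature. We then derive the limiting dynamics of the complete algorithm on nonlinear models with label noise. With one inner step, the flattening drift favors the largest Hessian eigenvalues. With many inner steps, it weights the eigenvalues roughly by their inverses, and it can increase sharpness by any prescribed factor.

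## 1 INTRODUCTION

Sharpness-Aware Minimization (SAM) (Foret et al., 2021) looks for flat minima by taking gradients at adversarially perturbed weights. Searching longer for the perturbation often fails to improve generalization (Kim et al., 2023; Mordido et al., 2024). CMLR (Anonymous, n.d.) is reported to escape this problem: its accuracy keeps improving as its inner loop grows.

However, it is not known what this inner loop is searching for. CMLR evaluates gradients at $w\pm\rho v$, normalizes each one, and moves the probe $v$ toward their average. Its authors analyze the difference between $v$ and the normalized gradient as an error. Their variance bound assumes $\rho\|\nabla^2\mathcal L\,v\|\le\frac12\|\nabla\mathcal L\|$, which fails near every nondegenerate critical point. There the two normalized gradients nearly cancel, and the small remainder steers the probe.

We therefore ask: **where does the probe go, and what does CMLR regularize as a result?** We find that it moves away from the adversarial direction, giving up slope in exchange for lower curvature.

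Our contributions are as follows:

- We find an exact potential for the probe on every quadratic and use it to prove global convergence. The limit changes its form exactly when the perturbation ball contains an extremum.
- For positive definite Hessians we prove a dimension-free linear rate. An example shows that our momentum threshold is tight up to an absolute constant.
- We derive the limiting flow of the complete algorithm along a manifold of minimizers, for every number of inner steps. Long inner loops reverse the spectral preference of SAM.

## 2 BACKGROUND AND RELATED WORK

Write $N(z)=z/\|z\|$ and $P_z=I-N(z)N(z)^\top$, and let $\dagger$ denote the pseudoinverse. We use gradient descent as the base optimizer. Outer iteration $t$ of CMLR samples one loss $\mathcal L_t$ and sets $w_{t,0}=w_t$ and $v_0=N(\nabla\mathcal L_t(w_t))$. For $0\le k<K$ it computes

$$
\begin{aligned}
g_k^\pm&=\nabla\mathcal L_t(w_{t,k}\pm\rho v_k),& d_k&=\tfrac{\rho+\lambda}{2\rho}g_k^++\tfrac{\rho-\lambda}{2\rho}g_k^-,\\
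w_{t,k+1}&=w_{t,k}-\eta d_k,& v_{k+1}&=N\Big(v_k+h_k\tfrac{N(g_k^+)+N(g_k^-)}2\Big).
\end{aligned}\tag{1}
$$

It ends with $w_{t+1}=w_t+\alpha(w_{t,K}-w_t)$. Here $h_k=(1-\beta_k)/\beta_k$, where $\beta_k\in(0,1)$ is the momentum. The case $K=1$, $\lambda=\rho$ is SAM.

### 2.1 Perturbation Directions

The moving average in (1) is a symmetric version of the one used by Wang et al. (2024). Other refinements of the perturbation move toward high curvature. Luo et al. (2024) align it with the top Hessian eigenvector. Chen & Zhou (2026) show that, on a positive definite quadratic, the gradient after one ascent step points to higher loss at large distances than the initial gradient does. We treat every iterate of the symmetric recursion, for every Hessian, and find the opposite tendency.

### 2.2 Implicit Bias

Full-batch SAM reduces the top Hessian eigenvalue (Bartlett et al., 2023; Wen et al., 2023). Single-sample SAM and label-noise SGD reduce the trace (Wen et al., 2023; Blanc et al., 2020; Li et al., 2022). We borrow from these works the idea of following a slow drift along the minimizers. For $K=1$, our drift corresponds to terms in the stochastic differential equations of Compagnoni et al. (2023) and Luo et al. (2024). The log-determinant, which we meet for large $K$, also arises from isotropic noise (Li et al., 2022) and as a designed regularizer (Tahmasebi et al., 2024).

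### 2.3 Trust-Region Subproblems

Damped Newton directions solve trust-region subproblems (Moré & Sorensen, 1983). Global analyses of first-order methods for these problems preserve signs in the Hessian eigenbasis (Carmon & Duchi, 2020; Mor et al., 2020), and we use this idea too. Those methods descend a given objective. Recursion (1) comes with no objective, and finding one is our main step.

## 3 METHODOLOGY

We first isolate the probe by holding the weights fixed on a quadratic loss. Section 4.2 restores moving weights and nonlinear models.

### 3.1 The Probe as an Angle Bisector

Let $\nabla\mathcal L(w+y)=g+Hy$ with $g\ne0$ and $H$ symmetric, and put $A=\rho H$. The recursion becomes

$$
v_0=N(g),\qquad v_{k+1}=N\big(v_k+h_km(v_k)\big),\qquad m(v)=\tfrac12\big[N(g+Av)+N(g-Av)\big].\tag{2}
$$

It stays in $\mathcal K=\operatorname{span}\{g,Hg,H^2g,\dots\}$. **In Sections 3 and 4.1 and Appendix A, all vectors and matrices are restricted to $\mathcal K$.** Generically, $\mathcal K$ is the whole space.

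For a unit vector $v$, define

$$
s=Av,\qquad g^\pm=g\pm s,\qquad \theta=\frac{\|g^+\|-\|g^-\|}{\|g^+\|+\|g^-\|},\qquad c=\frac1{2\|g^+\|}+\frac1{2\|g^-\|}.
$$

Then $m=c(g-\theta s)$ and $\frac12[N(g^+)-N(g^-)]=c(s-\theta g)$. These are the two bisectors of an angle, so

$$
\langle g-\theta s,\;s-\theta g\rangle=0.\tag{3}
$$

Thus $m$ is a positive multiple of the gradient at $w-\theta\rho v$. When $g^\top Hv>0$, this point lies on the side opposite to the perturbation.

### 3.2 An Exact Potential

Write $\gamma=g^\top v$ for the slope and $R=v^\top Av$ for the scaled curvature. For $\gamma>0$, define

$$
W(v)=\begin{cases}\sqrt{2\gamma^2-R^2},&|R|\le\gamma,\\ \gamma^2/|R|,&|R|\ge\gamma.\end{cases}\tag{4}
$$

Also set

$$
D=\max(\gamma,|R|),\quad \vartheta=\gamma R/D^2,\quad p=P_v(g-\vartheta s),\quad u=P_v(g-\theta s).
$$

The gradient of $W$ on the sphere is a positive multiple of $p$, while the probe moves along $u$. These directions differ, but Lemma A.1 shows that

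$$
G:=\langle p,u\rangle=\frac{1-\theta\vartheta}{1-\theta^2}\Big(\|u\|^2+D^2(\theta-\vartheta)^2\Big)\ge0.\tag{5}
$$

This identity requires no convexity and no smallness of $\rho$.

## 4 CONVERGENCE ANALYSIS

The results of Section 4.1 are proved in Appendix A, and those of Section 4.2 in Appendix B.

### 4.1 Convergence for General Quadratic Objectives

Put $M=\|g\|+\|A\|$ and $\delta=\min_{\|v\|=1}\|g+Av\|$. We have $\delta=0$ only if $H$ is invertible and $\|H^{-1}g\|=\rho$. In that case a probe can land on the critical point, where (2) is undefined. Let $\Lambda=M$ if $H$ is semidefinite, and $\Lambda=M(1+3\|g\|^2/\delta^2)$ otherwise.

**Theorem 4.1 (Convergence of the Probe).** *Suppose that $\delta>0$, $0<h_k\le\delta/(8\Lambda)$ and $\sum_kh_k=\infty$. Then $W(v_k)$ is nondecreasing, and $v_k$ converges to the unique maximizer $v_*$ of $W$.*

*(i) If $\pm H\succ0$ and $\|H^{-1}g\|<\rho$, then $v_*=\pm N(H^{-1}g)$.*

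*(ii) Otherwise, $v_*$ is the unique unit vector satisfying*

$$
|R|<\gamma,\qquad I+\tau A\succ0,\qquad v=N\big((I+\tau A)^{-1}g\big),\qquad\text{where }\tau=\frac R{\gamma^2-R^2}.\tag{6}
$$

Under the same conditions on $h_k$, we obtain the following consequences.

**Corollary 4.2 (Curvature Avoidance).**

*(a) For every $k$, $|v_k^\top Hv_k|\le|v_0^\top Hv_0|$. If $g^\top Hg\ge0$, then also $\mathcal L(w+\rho v_k)\le\mathcal L(w+\rho v_0)$.*

*(b) If $H$ is indefinite, then $|v_*^\top Hv_*|<\|g\|/\rho$.*

*(c) If $H\succ0$ and $\|H^{-1}g\|<\rho$, then $d_k\to(1+\lambda/\|H^{-1}g\|)\,g$.*

By (a), on a convex quadratic no inner step is more adversarial than one-step SAM. By (b), the curvature seen by the limiting probe vanishes as $w$ approaches a saddle, however large $\|H\|$ is. Part (c) concerns the central difference, which was designed to estimate $\nabla\|\nabla\mathcal L\|=Hg/\|g\|$. Near a minimizer, it ends up only rescaling the gradient.

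The momentum condition does not degenerate at critical points. As $g\to0$ with $H$ fixed and invertible, the lower limit of $\delta/\Lambda$ is at least the inverse condition number.

**Theorem 4.3 (Linear Rate).** *In Theorem 4.1, let $H\succ0$ have condition number $\kappa$. Then*

$$
\|v_k-v_*\|^2\le2\kappa^2\exp\Big(-\frac{\|g\|}{4\kappa^{7/2}M}\sum_{j<k}h_j\Big).
$$

### 4.2 Label-Noise Analysis of the Complete Algorithm

We now study a nonlinear counterpart of the noisy quadratic model. Let $f:\mathbb R^d\to\mathbb R^n$ be a smooth residual map with Jacobian $J$, where $2\le n<d$. On the manifold $\Gamma=\{f=0,\ \operatorname{rank}J=n\}$, the loss $\frac12\|f\|^2$ has Hessian $H=J^\top J$. We run (1) with

$$
\mathcal L_t(w)=\tfrac12\|f(w)-\rho\xi_t\|^2,\qquad \lambda=\ell\rho,
$$

where the $\xi_t$ are independent and uniform on the ball of radius $\sigma$.

Let $U\subset\Gamma$ be a relatively open set on which the nonzero eigenvalues $\mu_i$ of $H$ lie in $[\mu_-,\mu_+]$. Assume

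$$
0<\sigma\le\sqrt{\mu_-}/4,\qquad 0<h_-\le h_k\le\mu_-/(24\mu_+).\tag{7}
$$

Let $v_k(w,e)$ denote recursion (2) with $g=J(w)^\top e$ and $A=H(w)$. With $v_k=v_k(w,\xi)$, define

$$
S_K(w)=\frac1K\sum_{k<K}\mathbb E\big[v_k(v_k+\ell J^\dagger\xi)^\top\big],\qquad
b_K(w)=\tfrac12\operatorname{grad}_y\operatorname{tr}\big(S_K(w)H(y)\big)\Big|_{y=w},
$$

where the gradient is taken along $\Gamma$. We will see that $S_K$ is diagonal in an eigenbasis of $H$. If its entries are $\pi_i$ and the $\mu_i$ are simple, then $b_K=\frac12\sum_i\pi_i\operatorname{grad}\mu_i$.

**Theorem 4.4 (Limiting Flow of CMLR).** *Fix $K\ge1$, $\ell\ge0$, $\alpha\in(0,1]$ and parameters satisfying (7). Let $X:[0,T]\to U$ solve $\dot X=-b_K(X)$, and start CMLR at $X(0)$. Put $\hat\eta=\alpha K\eta\rho^2$. If $\eta,\rho\to0$ with $\eta\log(1/\rho)\to0$, then*

$$
\max_{t\le T/\hat\eta}\|w_t-X(\hat\eta t)\|\to0\quad\text{in probability.}
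$$

To describe the weights, let $r(B)=\operatorname{tr}B/\|B\|$. For $r>2$, write $B'\approx_rB$ if $\frac r{r+2}B\preceq B'\preceq\frac r{r-2}B$. Let $\sigma'=\mathbb E\|\xi\|/\mathbb E\|\zeta\|$, where $\zeta\sim\mathcal N(0,I_n)$.

**Theorem 4.5 (Spectral Reversal).** *Under (7), $S_K=S_\infty+O(1/K)$ uniformly on $U$, where*

$$
S_\infty=\mathbb E\big[(1+\ell\|x\|)N(x)N(x)^\top\big],\qquad x=J^\dagger\xi.
$$

*Moreover, whenever the indicated effective rank exceeds $2$,*

$$
S_1\approx_{r(H)}\frac H{\operatorname{tr}H}+\frac{\ell\sigma'HH^\dagger}{\sqrt{\operatorname{tr}H}},\qquad
S_\infty\approx_{r(H^\dagger)}\Big(\frac1{\operatorname{tr}H^\dagger}+\frac{\ell\sigma'}{\sqrt{\operatorname{tr}H^\dagger}}\Big)H^\dagger.
$$

The weight matrices $H$, $HH^\dagger$ and $H^\dagger$ give positive multiples of the gradients of $\sum\mu_i^2$, $\sum\mu_i$ and $\sum\log\mu_i$. So, up to relative errors $O(1/r)$ in the weights, one inner step penalizes the Frobenius norm and trace of the Hessian. Many inner steps penalize its log-determinant.

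## 5 EXAMPLES

### 5.1 The Momentum Threshold

Let $A\succ0$ and $g=rAv_*$ with $\frac12\le r<1$. Then $g^\pm=(r\pm1)Av_*$ and $m(v_*)=0$. Since $N$ has derivative $P_z/\|z\|$ at $z$, the derivative of (2) on $v_*^\perp$ is

$$
I-\frac{hr}{(1-r^2)\|Av_*\|}P_{v_*}P_gA.
$$

Take $A=\operatorname{diag}(1,\kappa)$ and let $v_*$ approach the first axis. The multiplier tends to $1-hr\kappa/(1-r^2)$, while $\delta/\Lambda\ge(1-r)/(2\kappa)$. For $h=13\delta/\Lambda$, the multiplier is eventually below $-1$, so $v_*$ repels. The constant $1/8$ therefore cannot be raised to $13$ without losing stability, for any $\kappa>1$ and any such $r$.

### 5.2 Sharpening by Long Inner Loops

Let $f(a,y)=(e^ay_1,e^{-a}y_2,\dots,e^{-a}y_5)$. On $\Gamma=\{y=0\}$ we have $\mu_1=e^{2a}$ and $\mu_2=\dots=\mu_5=e^{-2a}$. The limiting flow is

$$
\dot a=-\pi_1\mu_1+\sum_{j\ge2}\pi_j\mu_j.
$$

Fix $\ell$, and first take $K=1$. As $a\to\infty$, we have $\pi_1\ge\mathbb E[\mu_1\xi_1^2/\sum_i\mu_i\xi_i^2]\to1$. For $j\ge2$, we have $\pi_j\mu_j\le\mu_j+\ell\sigma\sqrt{\mu_j}\to0$. Hence some $a_0>0$, independent of $\sigma\le1$, satisfies $\dot a<0$ for all $a\ge a_0$.

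Now fix any $a_1>a_0$, and choose $\sigma$ and a constant $h$ satisfying (7) near $[a_0,a_1]$. Here $r(H^\dagger)\ge4$, so for $S_\infty$ Theorem 4.5 gives

$$
\dot a\ge\big(4\cdot\tfrac23-2\big)/\operatorname{tr}H^\dagger>0.
$$

The sign persists on $[a_0,a_1]$ for all large $K$. Thus the one-step flow, which is that of SAM when $\ell=1$, travels from $a_1$ down to $a_0$. The many-step flow travels from $a_0$ up to $a_1$, multiplying the top eigenvalue by $e^{2(a_1-a_0)}$.

## 6 CONCLUSION

The inner loop of CMLR maximizes the potential (4), which rewards slope and penalizes curvature. Adding inner steps therefore changes the regularizer, rather than solving SAM's inner problem more accurately. Our exact results concern quadratics with fixed weights. Our training results take $\eta,\rho\to0$ before $K\to\infty$. Whether this change of regularizer explains the reported gains in test accuracy remains an empirical question.

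## REFERENCES

Anonymous. Towards robust gradient regularization with central-difference and momentum lookahead. Manuscript under double-blind review, n.d.

P. Bartlett, P. Long, and O. Bousquet. The dynamics of sharpness-aware minimization: Bouncing across ravines and drifting towards wide minima. *JMLR*, 2023.

G. Blanc, N. Gupta, G. Valiant, and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein-Uhlenbeck like process. *COLT*, 2020.

Y. Carmon and J. Duchi. First-order methods for nonconvex quadratic minimization. *SIAM Review*, 2020.

J. Chen and Z. Zhou. Revisiting sharpness-aware minimization: A more faithful and effective implementation. arXiv:2603.10048, 2026.

E. M. Compagnoni et al. An SDE for modeling SAM: Theory and insights. *ICML*, 2023.

P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.

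H. Kim et al. Exploring the effect of multi-step ascent in sharpness-aware minimization. arXiv:2302.10181, 2023.

Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

H. Luo et al. Explicit eigenvalue regularization improves sharpness-aware minimization. *NeurIPS*, 2024.

U. Mor, B. Shustin, and H. Avron. Solving trust region subproblems using Riemannian optimization. arXiv:2010.07547, 2020.

G. Mordido, P. Malviya, A. Baratin, and S. Chandar. Lookbehind-SAM: k steps back, 1 step forward. *ICML*, 2024.

J. Moré and D. Sorensen. Computing a trust region step. *SIAM J. Sci. Stat. Comput.*, 1983.

B. Tahmasebi et al. A universal class of sharpness-aware minimization algorithms. *ICML*, 2024.

Y. Wang et al. Efficient sharpness-aware minimization for molecular graph transformer models. *ICLR*, 2024.

K. Wen, T. Ma, and Z. Li. How does sharpness-aware minimization minimize sharpness? *ICLR*, 2023.

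## A DETAILED CONVERGENCE ANALYSIS FOR THE PROBE

### A.1 Necessary Identities

As a basis of $\mathcal K$, use the normalized nonzero projections of $g$ onto the eigenspaces of $H$. Then $A$ is diagonal and all entries of $g$ are positive.

For $\omega>0$, define

$$
\phi_\omega(R)=\int_0^\omega\max(y,|R|)\,dy=\max_{|q|\le\omega}\Big\{qR+\frac{\omega^2-q^2}2\Big\}.
$$

Both expressions equal $(\omega^2+R^2)/2$ if $|R|\le\omega$, and $\omega|R|$ otherwise. So $W(v)$ is the unique $\omega$ with $\phi_\omega(R)=\gamma^2$. For this $\omega$, the maximizing $q$ is $\gamma\vartheta$. Note also that $\gamma^2/D\le W\le\sqrt2\gamma$.

Put $Q_{\omega,q}=gg^\top-qA-\frac12(\omega^2-q^2)I$. Then

$$
F_\omega(v):=\gamma^2-\phi_\omega(R)=\min_{|q|\le\omega}v^\top Q_{\omega,q}v=\int_\omega^{W(v)}\max(y,|R|)\,dy.\tag{8}
$$

The matrix $Q(v):=Q_{W(v),\gamma\vartheta}$ satisfies $v^\top Q(v)v=0$, and hence $Q(v)v=\gamma p$.

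Let $\Sigma=\|g^+\|+\|g^-\|\ge2\|s\|$. Then $\theta=4\langle g,s\rangle/\Sigma^2$, so $\theta^2\|s\|^2\le\theta\langle g,s\rangle$. Also $\|g^+\|\|g^-\|\ge\delta\|s\|$. These facts give

$$
\|u\|\le\|g-\theta s\|\le\|g\|,\qquad
\frac{|\theta|}{1-\theta^2}=\frac{|\langle g,s\rangle|}{\|g^+\|\|g^-\|}\le\frac{\|g\|}\delta.\tag{9}
$$

Write $\Delta=\theta-\vartheta$ and $\chi=(1-\theta\vartheta)/(1-\theta^2)$. Since $|\vartheta|\le1$, we have $\frac12\le\chi\le(1-|\theta|)^{-1}\le M/\delta$.

**Lemma A.1 (Bisector Identity).** *If $\gamma>0$, then (5) holds, and*

$$
\langle s,u\rangle=\frac{\theta\|u\|^2}{1-\theta^2}+\chi D^2\Delta,\qquad
\|p\|^2\le2\Big(1+\frac{\|P_vs\|^2}{D^2}\Big)G.\tag{10}
$$

*Proof.* Removing the components along $v$ from (3) gives

$$
\langle s-\theta g,u\rangle=-(\gamma-\theta R)(R-\theta\gamma)=D^2\Delta(1-\theta\vartheta).
$$

For the last equality, substitute $R=\vartheta\gamma$ if $|R|\le\gamma$, and $\gamma=\vartheta R$ otherwise. Now take inner products of $u$ with

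$$
\begin{aligned}
(1-\theta^2)(g-\vartheta s)&=(1-\theta\vartheta)(g-\theta s)+\Delta(s-\theta g),\\
(1-\theta^2)s&=\theta(g-\theta s)+(s-\theta g).
\end{aligned}
$$

This proves both identities. The inequality follows from $p=u+\Delta P_vs$, Cauchy–Schwarz and $\chi\ge\frac12$. □

### A.2 Proof of the Ascent Lemma

**Lemma A.2 (Ascent Lemma).** *Let $v$ be a unit vector with positive entries and $W(v)\ge W(v_0)$. If $0<h\le\delta/(8\Lambda)$, then $v'=N(v+hm(v))$ has positive entries and*

$$
F_{W(v)}(v')\ge h\gamma G/(2M).
$$

*Proof.* We have $1/M\le c\le1/\delta$. The vector $v+hm=(I-hc\theta A)v+hcg$ has positive entries because $hc\|A\|\le\frac18$.

Write $v'=N(v+\epsilon u)$ with $\epsilon=hc/(1+h\langle m,v\rangle)$. Since $\|m\|\le1$ and $h\le\frac18$,

$$
\frac{8h}{9M}\le\epsilon\le\frac1{7\Lambda}.
$$

First, we claim that

$$
\gamma\langle s,u\rangle^2/D^2\le2\Lambda G.\tag{11}
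$$

If $A$ is semidefinite, this follows from $\|s\|^2\le\|A\||R|$, $\gamma|R|\le D^2$ and $\|u\|^2\le2G$. Otherwise, use $D\ge\gamma\ge W(v_0)/\sqrt2\ge\|g\|^2/(\sqrt2M)$. By (9) and (10),

$$
\frac{\gamma\langle s,u\rangle^2}{D^2}
\le\frac{2\|g\|^4}{\delta^2\gamma}\|u\|^2+2\gamma\chi^2D^2\Delta^2
\le\frac{6M\|g\|^2}{\delta^2}\,\chi\|u\|^2+\frac{2M\|g\|}\delta\,\chi D^2\Delta^2.
$$

Both fractions on the right are at most $2\Lambda$, so (5) proves the claim.

Second, let $\omega=W(v)$, fix $|q|\le\omega$, and put $Q=Q_{\omega,q}$ and $z=|q-\gamma\vartheta|\le2\omega$. If $|R|\le\gamma$, then $v^\top Qv=z^2/2$. Otherwise,

$$
v^\top Qv=z(|R|-\omega)+z^2/2\ge z^2|R|/(2\omega).
$$

In both cases $v^\top Qv\ge z^2D^2/(2\gamma^2)$. Moreover,

$$
u^\top Qv\ge\gamma G-z|\langle s,u\rangle|,\qquad
u^\top Qu\ge-\omega\big(\|A\|+\tfrac\omega2\big)\|u\|^2\ge-2\sqrt2\gamma MG.
$$

Combining these bounds, minimizing over $z$ and applying (11) yields

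$$
\begin{aligned}
(v+\epsilon u)^\top Q(v+\epsilon u)
&\ge2\epsilon\gamma G-2\epsilon^2\gamma^2\langle s,u\rangle^2/D^2-2\sqrt2\epsilon^2\gamma MG\\
&\ge\epsilon\gamma G\big(2-(4+2\sqrt2)\epsilon\Lambda\big)\ge\epsilon\gamma G.
\end{aligned}
$$

Finally, divide by $\|v+\epsilon u\|^2\le50/49$ and minimize over $q$. □

### A.3 Proof of the Main Convergence Theorem

*Proof of Theorem 4.1.* By Lemma A.2 and (8), all $v_k$ have positive entries and $W(v_k)$ is nondecreasing. In particular, $\gamma(v_k)\ge W(v_0)/\sqrt2$. The integrand in (8) is bounded, so summing the lemma over $k$ gives $\sum_kh_kG(v_k)<\infty$.

Hence $G(v_k)\to0$ along a subsequence, which we may take to converge to some $v_*$. This vector has nonnegative entries and positive slope. By (10), $p(v_*)=0$, so $Q(v_*)v_*=0$.

The symmetric matrix $Q(v_*)$ has positive off-diagonal entries $g_ig_j$. By the Perron–Frobenius theorem, its top eigenvalue is simple and has a positive eigenvector. That eigenvector is not orthogonal to $v_*$. Therefore $Q(v_*)\preceq0$, with kernel $\mathbb Rv_*$.

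For any other unit vector $v$ with positive slope, (8) now gives $F_{W(v_*)}(v)<0$, that is, $W(v)<W(v_*)$. So $v_*$ is the unique maximizer. Since $W(v_k)\to W(v_*)$, the whole sequence converges to $v_*$. The same argument shows that $v_*$ is the only nonnegative unit vector with $p=0$.

In case (i), the vector $v=\pm N(H^{-1}g)$ is positive and satisfies $g=\pm rAv$ with $0<r<1$. Thus $\vartheta=\pm r$ and $p=0$, so $v=v_*$.

In case (ii), suppose that $|R|\ge\gamma$ at $v_*$. Then $g-\vartheta s$ is orthogonal to $v_*$, and $p=0$ gives $g=\vartheta Av_*$. Comparing entries gives $\vartheta A\succ0$. Also $\|A^{-1}g\|=|\vartheta|\le1$, with equality excluded by $\delta>0$. This is case (i), a contradiction.

Hence $|R|<\gamma$, and $p=0$ reads

$$
g=\frac{\gamma^2-R^2}\gamma(I+\tau A)v_*.
$$

Comparing entries gives $I+\tau A\succ0$, which proves (6). Conversely, any solution of (6) is positive and satisfies $g=\nu(I+\tau A)v$ for some $\nu>0$. Taking the inner product with $v$ gives $\nu\tau=R/\gamma$. So $p=0$ and $v=v_*$. □

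*Proof of Corollary 4.2.* With subscripts denoting evaluation at $v_k$,

$$
\phi_{W_0}(R_k)\le\phi_{W_k}(R_k)=\gamma_k^2\le\gamma_0^2=\phi_{W_0}(R_0).
$$

Thus $|R_k|\le|R_0|$. Part (a) follows because $\mathcal L(w+\rho v)-\mathcal L(w)=\rho(\gamma+R/2)$. Part (b) follows from $|R|<\gamma\le\|g\|$ in (6). Part (c) follows from $d_k=g+\lambda Hv_k$. □

### A.4 Proof of the Linear Rate

*Proof of Theorem 4.3.* We may assume $\dim\mathcal K\ge2$. Define

$$
\mathcal E(v)=\int_{W(v)}^{W(v_*)}\max(y,\|A\|)\,dy.
$$

Since $\|A\|/\kappa\le R\le\|A\|$, equation (8) and Lemma A.2 give

$$
\mathcal E(v)\le\kappa F_{W(v)}(v_*),\qquad
\mathcal E(v_k)-\mathcal E(v_{k+1})\ge\frac{h_k\gamma_kG_k}{2M}.\tag{12}
$$

The same bounds on $R$ give $\gamma_k^2\ge\phi_{W_0}(R_k)\ge\phi_{W_0}(R_0)/\kappa=\|g\|^2/\kappa$.

Let $Q=Q(v)$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and put $q=\gamma\vartheta$. Then $(W^2-q^2)/2=\gamma^2-qR$ and $0<qR\le\gamma^2$. By rank-one interlacing,

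$$
\lambda_2\le-qR/\kappa-(\gamma^2-qR)\le-\gamma^2/\kappa.\tag{13}
$$

We now use the argument behind Temple's inequality. The matrix $(Q-\lambda_1I)(Q+\gamma^2I/\kappa)$ is positive semidefinite. Its quadratic form at $v$ gives $\lambda_1\le\kappa\|p\|^2$. By (10), $\|p\|^2\le2G\|s\|^2/R^2\le2\kappa G$. Since $F_{W(v)}(v_*)\le\lambda_1$, we obtain $\mathcal E(v)\le2\kappa^3G$. Then (12) yields

$$
\mathcal E(v_{k+1})\le\Big(1-\frac{h_k\|g\|}{4\kappa^{7/2}M}\Big)\mathcal E(v_k),\qquad \mathcal E(v_0)\le\kappa\gamma_*^2.
$$

Finally, apply (13) at $v_*$ and use (8):

$$
\frac{\gamma_*^2}\kappa\|P_{v_*}v_k\|^2\le-v_k^\top Q(v_*)v_k\le-F_{W(v_*)}(v_k)\le\mathcal E(v_k).
$$

Since $\langle v_k,v_*\rangle\ge0$, we have $\|v_k-v_*\|^2\le2\|P_{v_*}v_k\|^2$, and the theorem follows. □

## B DETAILED DERIVATION OF THE LABEL-NOISE ANALYSIS

### B.1 Properties of the Probe

Let $w\in U$, $0<\|e\|\le2\sigma$ and $x=J^\dagger e$. Then $\|x\|\le\frac12$ and $g=Hx$, so $\delta\ge\mu_-/2$ and $\Lambda\le3\mu_+/2$. By (7), the results of Appendix A apply to $v_k(w,e)$, with $v_*=N(x)$.

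Use coordinates given by the left and right singular vectors of $J$. We need three facts.

1. Changing the sign of $e_i$ changes the sign of $v_{k,i}$ and fixes the other coordinates. This holds because (2) commutes with that reflection. Consequently $S_K$ is diagonal.
2. We have $e_iv_{k,i}\ge0$, by the positivity in Lemma A.2.
3. For fixed $k$, the map $v_k(\cdot,e)$ is locally Lipschitz, uniformly in $e$. Indeed, $v_0=N(J^\top N(e))$, and all later normalizations have denominators bounded below.

Let $P$ be the orthogonal projection onto $\ker J(w)$. Define

$$
\mathcal B[v,e]=\sum_ie_i\nabla^2f_i(w)v,\qquad
\Phi(w,e)=\frac1K\sum_{k<K}P\,\mathcal B[v_k,Jv_k+\ell e].
$$

For fixed $v$ and $v'$, we have $\nabla_w\langle Jv,Jv'\rangle=\mathcal B[v,Jv']+\mathcal B[v',Jv]$. Since $e=Jx$ and $S_K$ is symmetric, it follows that $\mathbb E\Phi(w,\xi)=b_K(w)$. By fact 3, $b_K$ is locally Lipschitz.

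### B.2 Proof of the Limiting Flow

*Proof of Theorem 4.4.* Choose a compact neighborhood $\mathcal C\subset U$ of $X([0,T])$. Let $\Pi$ be the nearest-point projection onto $\Gamma$. Near $\mathcal C$, it is smooth and satisfies $\|w-\Pi(w)\|\le C\|f(w)\|$. Set

$$
\bar w_t=\Pi(w_t),\qquad z_t=f(w_t)/\rho,\qquad \varepsilon_t=\|z_t\|+\eta+\rho.
$$

Let $t_{\rm ex}$ be the first time that $\|z_t\|>\sigma$ or $\bar w_t\notin\mathcal C$. Constants below do not depend on $t$, $\eta$ or $\rho$. Before $t_{\rm ex}$, all evaluated gradients are $O(\rho)$ and all steps are $O(\eta\rho)$. So $\Pi$ remains defined through time $t_{\rm ex}$.

**One outer iteration.** Fix $t<t_{\rm ex}$ and put $e=z_t-\xi_t$, which is nonzero almost surely. Evaluate $J$, $P$, $\mathcal B$ and $v_k=v_k(\bar w_t,e)$ at $\bar w_t$. Denote the algorithm's actual probes by $\tilde v_k$.

Since $J(w_t)=J+O(\rho)$, we have $\tilde v_0=v_0+O(\rho)$, uniformly in $e$. At $y=w_{t,k}\pm\rho\tilde v_k$, Taylor expansion gives

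$$
f(y)-\rho\xi_t=\rho\big(e\pm J\tilde v_k+O(\eta+\rho)\big),\qquad J(y)=J+O(\rho).
$$

The vectors $J^\top(e\pm Jv_k)$ have norm at least $\mu_-/2$. Induction on $k<K$ therefore gives

$$
\tilde v_k=v_k+O(\eta+\rho),\qquad d_k=\rho J^\top(e+\ell Jv_k)+O(\rho(\eta+\rho)).
$$

Next, $PJ^\top=0$ and $y-\bar w_t=\pm\rho v_k+O(\rho\varepsilon_t)$. Expanding $J(y)$ to first order gives

$$
Pg_k^\pm=\pm\rho^2P\,\mathcal B[v_k,e\pm Jv_k]+O(\rho^2\varepsilon_t).
$$

The derivative of $\Pi$ at $w_t$ is $P+O(\rho\|z_t\|)$. Expanding $f$ and $\Pi$ over one outer step yields

$$
z_{t+1}=z_t-\alpha\eta\sum_{k<K}JJ^\top(e+\ell Jv_k)+O(\eta(\eta+\rho)),\tag{14}
$$

$$
\bar w_{t+1}=\bar w_t-\hat\eta\big(\Phi(\bar w_t,z_t-\xi_t)+O(\varepsilon_t)\big).\tag{15}
$$

**The residual stays small.** Let $\mathbb E_t$ denote expectation given the past. Conditionally on its other coordinates, $e_i$ is uniform on an interval centered at $z_{t,i}$. Facts 1 and 2 then give $z_{t,i}\,\mathbb E_tv_{k,i}\ge0$. Hence

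$$
\mathbb E_t\langle z_t,JJ^\top(e+\ell Jv_k)\rangle
=\sum_i\big(\mu_iz_{t,i}^2+\ell\mu_i^{3/2}z_{t,i}\,\mathbb E_tv_{k,i}\big)\ge\mu_-\|z_t\|^2.
$$

By (14) and Young's inequality, some $c_1>0$ satisfies

$$
\mathbb E_t\|z_{t+1}\|^2\le(1-c_1\eta)\|z_t\|^2+C\eta(\eta+\rho^2).
$$

Since $z_0=0$, this implies $\mathbb E[\varepsilon_t\mathbf 1_{t<t_{\rm ex}}]\le C(\sqrt\eta+\rho)$.

If $\sigma/2\le\|z_t\|\le\sigma$ and $\eta,\rho$ are small, the increment of $\|z_t\|^2$ is $O(\eta)$ and has conditional mean at most $-c_2\eta$, for some $c_2>0$. By Hoeffding's lemma, $V_t=\exp(c_3\|z_t\|^2/\eta)$ then satisfies $\mathbb E_tV_{t+1}\le V_t$ for a small constant $c_3>0$. If $\|z_t\|<\sigma/2$, then $V_{t+1}\le\exp(c_3\sigma^2/(2\eta))$.

Thus $\mathbb EV_{t\wedge t_{\rm ex}}\le1+t\exp(c_3\sigma^2/(2\eta))$. By Markov's inequality, the probability of an exit with $\|z_t\|>\sigma$ by time $T/\hat\eta$ is at most

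$$
(1+T/\hat\eta)\exp\big(-c_3\sigma^2/(2\eta)\big).
$$

This tends to zero because $\eta\log(1/\rho)\to0$.

**The projection follows the flow.** The laws of $z-\xi$ and $\xi$ differ by $O(\|z\|)$ in total variation. Since $\Phi$ is bounded,

$$
\mathbb E_t\Phi(\bar w_t,z_t-\xi_t)=b_K(\bar w_t)+O(\|z_t\|).
$$

So (15) is an Euler scheme for $\dot X=-b_K(X)$ with two perturbations. The first is a martingale with increments $O(\hat\eta)$, whose expected maximum is $O(\sqrt{\hat\eta})$ by Doob's inequality. The second has total expected norm $O(\sqrt\eta+\rho)$. The discrete Grönwall inequality gives

$$
\mathbb E\max_{t\le\min(t_{\rm ex},\,T/\hat\eta)}\|\bar w_t-X(\hat\eta t)\|\le C(\sqrt\eta+\rho).
$$

In particular, the probability of an exit from $\mathcal C$ also tends to zero. Before exit we have $\|w_t-\bar w_t\|=O(\rho)$, which completes the proof. □

### B.3 Proof of the Spectral Reversal

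*Proof of Theorem 4.5.* By Theorem 4.3 and (7), there are positive constants, uniform on $U$, such that

$$
\|v_k(w,\xi)-N(x)\|\le Ce^{-c_4k\|\xi\|}.
$$

The sum over $k$ is $O(1+\|\xi\|^{-1})$, which is integrable because $n\ge2$. This proves $S_K=S_\infty+O(1/K)$.

Both $\xi$ and $\zeta$ have a uniform direction that is independent of their norm. By homogeneity, the diagonal entries of $S_1$ and $S_\infty$ on the range of $H$ are

$$
\begin{aligned}
S_1:&\quad \mu_i\mathbb E[\zeta_i^2Y^{-1}]+\ell\sigma'\mathbb E[\zeta_i^2Y^{-1/2}],&Y&=\textstyle\sum_j\mu_j\zeta_j^2,\\
S_\infty:&\quad \mu_i^{-1}\big(\mathbb E[\zeta_i^2Y^{-1}]+\ell\sigma'\mathbb E[\zeta_i^2Y^{-1/2}]\big),&Y&=\textstyle\sum_j\mu_j^{-1}\zeta_j^2.
\end{aligned}
$$

Consider any $Y=\sum_ja_j\zeta_j^2$ with $a_j>0$. Put $\bar a=\sum_ja_j$ and $a=\max_ja_j$, and suppose $r=\bar a/a>2$. Weighting a $\chi_1^2$ variable by its own value gives a $\chi_3^2$ variable. Hence, for $q\in\{\frac12,1\}$,

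$$
\mathbb E[\zeta_i^2Y^{-q}]=\mathbb E(Y+a_iZ)^{-q},
$$

where $Z\sim\chi_2^2$ is independent of $Y$. By Jensen's inequality, this lies between $(\bar a+2a)^{-q}$ and $(\mathbb EY^{-1})^q$. Bernoulli's inequality gives $1+2ta_j\ge(1+2ta)^{a_j/a}$, so

$$
\mathbb EY^{-1}=\int_0^\infty\prod_j(1+2ta_j)^{-1/2}dt\le\int_0^\infty(1+2ta)^{-r/2}dt=\frac1{\bar a-2a}.
$$

Therefore $\bar a^{\,q}\,\mathbb E[\zeta_i^2Y^{-q}]\in[\frac r{r+2},\frac r{r-2}]$. Taking $a_j=\mu_j$ and $a_j=\mu_j^{-1}$ proves the two comparisons. □
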